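# Tie-breaking in discrete Hypergraph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete diffusion on a hypergraph replaces every hyperedge by an edge between its vertices of highest and lowest density, then takes a random walk step of length $h$. Ties are resolved by the indices of the vertices. We ask how much the resulting probability vector can depend on these indices. For unweighted hypergraphs with $n$ vertices and any fixed rank $r\ge3$, the worst case is $\Theta(\min\{1,\sqrt{h\log n}\})$ in total variation, provided $h\ge n^{-c}$ for an absolute constant $c>0$. The upper bound holds at all times and for every tie-breaking rule. It shows that a step of order $1/\log n$ suffices to follow the continuous diffusion, where earlier estimates need a polynomially small step. Conversely, when $h\log n\to\infty$, renumbering the vertices can move almost all of the probability from one cluster to another.

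## Contents

1. Introduction
2. Background
3. Stability for small time-steps
4. Discussion of stability result
5. Conclusion and further work

## 1 Introduction

Local clustering algorithms place one unit of probability on a vertex, let it diffuse, and look for a cluster where it collects [8]. On hypergraphs, the diffusion that matches the usual cut function is nonlinear: each hyperedge moves probability only from its vertices of highest density to those of lowest density [7, 3]. In continuous time this process is uniquely defined [6]. It is awkward to simulate, because tied vertices must share the flow in a way that depends on the other hyperedges.

Huber [5], extending unpublished work of Sheth et al., studies a simpler discrete process, which takes steps of constant length and resolves ties by vertex index. He proves a mixing theorem for it that holds for every numbering of the vertices. However, mixing only says how fast the probability spreads. For clustering we also care where it goes, and this may depend on the numbering, since a walk started at a single vertex meets ties from its first step.

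Our goal is to measure this dependence. We show that, for bounded rank, there is a threshold at step length $1/\log n$. Below it, all tie-breaking rules give nearly the same vector as the continuous diffusion. Above it, two numberings of one hypergraph of rank 3 can give vectors at total variation distance $1-o(1)$. To our knowledge, neither side of the threshold was known.

Section 2 defines the two processes and reviews the known error estimates. Section 3 proves the upper bound, and Section 4 builds the matching example. Section 5 lists what remains open.

## 2 Background

### 2.1 Hypergraphs

Let $H=(V,E,w)$ be a hypergraph with positive weights and no isolated vertex. Its *rank* is $r:=\max_{e\in E}|e|$. We call it *unweighted* if all weights are 1 and no hyperedge is repeated.

The degree of $v$ is $d(v):=\sum_{e\ni v}w_e$. We write $D$ for the diagonal degree matrix, $\mathrm{vol}(S):=\sum_{v\in S}d(v)$, and $\pi:=d/\mathrm{vol}(V)$. The cut weight $\delta(S,\bar S)$ is the total weight of the hyperedges meeting both $S$ and its complement.

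The *density* of a probability vector $p$ is $D^{-1}p$. The probability vector concentrated on $v$ is $\chi_v$, and $\|p-q\|_{TV}:=\frac12\|p-q\|_1$. Logarithms are natural.

### 2.2 Continuous and discrete diffusion

For $x\in\mathbb R^V$, let $M_e(x)$ and $m_e(x)$ be the maximum and minimum of $x$ on $e$, and let $\Delta_e:=M_e-m_e$. The Laplacian $\mathcal L(x)$ is the set of all vectors

$$\sum_{e\in E}w_e\,\Delta_e(x)\,(\alpha_e-\beta_e), \tag{1}$$

where $\alpha_e$ and $\beta_e$ are probability vectors supported on the maximizers and on the minimizers of $x$ in $e$, respectively.

For every $q_0$ there is a unique absolutely continuous curve $(q_t)_{t\ge0}$ with $\dot q_t\in-\mathcal L(D^{-1}q_t)$ for almost all $t$ [6, Section 5]. This is the *continuous diffusion*.

A *run with step* $h\in(0,\frac12]$ is any sequence with

$$p_{t+h}\in p_t-h\,\mathcal L(D^{-1}p_t),\qquad t=0,h,2h,\dots \tag{2}$$

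The choices in (2) may be random or adversarial.

A numbering of the vertices determines a run: put $\alpha_e$ on the maximizer of smallest index and $\beta_e$ on the minimizer of largest index. We say that $e$ is *collapsed* on these two vertices. This is the process of [5, Section 3.1], where $h$ is called $dt$.

### 2.3 Step size for graphs

In a graph there is only one run, since an edge whose endpoints are tied carries no flow. At time $t=kh$ the run has made a $\mathrm{Binomial}(k,h)$ number of random walk moves, and the continuous diffusion a $\mathrm{Poisson}(t)$ number. These two laws are at total variation distance at most $h$ [2]. Hence $\|p_t-q_t\|_{TV}\le h$, whatever the size of the graph.

### 2.4 Step size for hypergraphs

For hypergraphs, the available estimates are Euclidean. Ikeda et al. [6, Theorem 3] give a difference scheme with step $h$ whose error up to time $T$ is $O(\sqrt{hT})$ in the norm $\|\cdot\|_{D^{-1}}$. The standard argument for monotone operators gives an estimate of the same kind for (2). Passing to total variation costs a factor $\sqrt{\mathrm{vol}(V)}$. So, from a vertex of constant degree, these estimates are informative only when $h=O(1/\mathrm{vol}(V))$.

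Takai et al. [9] use explicit Euler steps in their PageRank experiments. Ameranis et al. [1] study explicit steps with the minimum-norm element of the Laplacian, and show that they decrease the variance at a rate comparable to that of the continuous diffusion. Like the mixing theorem of [5], this compares rates of convergence and does not compare trajectories. Yoshida [10] approximates resolvents, that is, implicit steps, in almost-linear time. An implicit step is uniquely defined, so our question does not arise for it.

## 3 Stability for small time-steps

In this section we replace the volume in the Euclidean estimate by its logarithm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $H$ be a weighted hypergraph of rank $r$, let $p_0=q_0$ be a probability vector, and put $\Lambda:=\log\big(1+\max_v p_0(v)/\pi(v)\big)$. Then every run with step $h$ satisfies*

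$$\|p_t-q_t\|_{TV}\le C\sqrt{r\,h\,\Lambda}\qquad\text{for all }t=0,h,2h,\dots$$

Any two runs are therefore within twice this distance of each other. An unweighted hypergraph has volume at most $rn^r$, so $\Lambda=O(\log n)$ for fixed $r$.

The proof follows a divergence between $p_t$ and $q_t$. To first order this divergence cannot increase. We then show that the second-order errors add up to $O(rh)$ times the total available entropy, which is $O(\Lambda)$. The difficulty lies with the vertices whose density is growing very quickly.

### 3.1 Preliminaries

Scaling the weights changes neither process, so we assume $d=\pi$. Operations on vectors are coordinatewise, and $\mathbb E[z]:=\sum_v\pi(v)z(v)$. Put

$$x_k:=1+\frac{p_{kh}}{\pi},\qquad y_t:=1+\frac{q_t}{\pi},\qquad g_k:=\frac{x_{k+1}-x_k}{h},\qquad \rho_t:=\frac{\dot y_t}{y_t}.$$

Since $\mathcal L$ ignores additive constants, $-\pi g_k\in\mathcal L(x_k)$ and $-\pi\dot y_t\in\mathcal L(y_t)$. Statements involving $\dot y_t$ are meant for almost all $t$.

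For a vector $x$ define

$$a(v):=\frac1{d(v)}\sum_{e\ni v}w_eM_e(x),\qquad c(v):=\frac1{d(v)}\sum_{e\ni v}w_em_e(x).$$

If $-\pi g\in\mathcal L(x)$, then (1) gives

$$c-x\le g\le a-x,\qquad \mathbb E[g]=0. \tag{3}$$

Thus in both processes the maximum cannot increase and the minimum cannot decrease. The vectors $x_k$ and $y_t$ have entries in $[1,e^\Lambda]$ and mean 2. Moreover $y$ is Lipschitz, and

$$x_{k+1}\ge(1-h)x_k,\qquad \rho_t\ge-1. \tag{4}$$

The entropy $\mathrm{Ent}(x):=\mathbb E[x\log x]$ stays in $[0,2\Lambda]$ along both processes. Note also that $\Lambda\ge\log2$.

For positive $x$ define

$$I(x):=\sum_e w_e\Delta_e\log\frac{M_e}{m_e},\qquad \iota:=(a-c)\log\frac ac,\qquad b:=(a-2x)_+ .$$

By (1), $\mathbb E[g\log x]=-I(x)$ whenever $-\pi g\in\mathcal L(x)$. So $I$ is the rate at which entropy is lost, and $\iota$ is a local version of it. We write $a_k,b_k,\iota_k$ for these vectors at $x=x_k$.

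**Fact 3.1.** *Let $x$ be positive with $\mathbb E[x]=2$, and let $-\pi g\in\mathcal L(x)$. Then $\mathbb E[a]\le2r$ and $\mathbb E[\iota]\le rI(x)$. At every vertex:*

1. *if $b>0$, then $a\log(a/x)\le2\iota$ and $b\le a\le3\iota$;*
2. *$g^2\le8x\iota$ or $0<g\le2b$.*

We call a vertex *slow* if $g^2\le8x\iota$, and *fast* otherwise.

*Proof.* We have $\mathbb E[a]\le r\sum_ew_eM_e\le r\sum_ew_e\sum_{v\in e}x(v)=2r$. The bound on $\mathbb E[\iota]$ is Jensen's inequality for the convex function $(M,m)\mapsto(M-m)\log(M/m)$.

If $b>0$, then $c\le x<a/2$. Hence $\iota\ge\frac a2\log(a/x)\ge\frac a2\log2$, which proves 1.

For 2, put $a':=\min(a,2x)$ and $s:=a'-c$. Then $\iota\ge s\log(a'/c)\ge s^2/a'\ge s^2/(2x)$. By (3), $-s\le g\le b+s$. If $|g|\le2s$, the first alternative holds. Otherwise $g>2s$, so $g\le b+g/2$. □

### 3.2 Comparing two diffusions

A map that preserves order and mass is an $\ell_1$ contraction, as Crandall and Tartar observed [4]. If it is also homogeneous, one can compare a solution with every multiple of another, and so all $f$-divergences decrease. We need a version of this principle with an explicit remainder.

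Let $f$ be a smooth convex function on $(0,\infty)$. Put $\Phi(z,y):=yf(z/y)$ and

$$B_f(R,R'):=f(R)-f(R')-f'(R')(R-R')\ge0.$$

**Lemma 3.2.** *Let $z,y$ be positive vectors, $\zeta\in\mathcal L(z)$ and $\eta\in\mathcal L(y)$. Put $R_e^+:=M_e(z)/M_e(y)$ and $R_e^-:=m_e(z)/m_e(y)$. Then*

$$\langle\zeta,\partial_1\Phi(z,y)\rangle+\langle\eta,\partial_2\Phi(z,y)\rangle\ \ge\ \sum_ew_eM_e(y)\,B_f(R_e^+,R_e^-)\ \ge\ 0 .$$

*Proof.* With $R=z/y$, we have $\partial_1\Phi=f'(R)$ and $\partial_2\Phi=\tilde f(R):=f(R)-Rf'(R)$. The function $f'$ is non-decreasing and $\tilde f$ is non-increasing.

Fix $e$. We have $R\ge R_e^+$ at every maximizer of $z$ in $e$, and $R\le R_e^+$ at every maximizer of $y$. Similarly, $R\le R_e^-$ at every minimizer of $z$, and $R\ge R_e^-$ at every minimizer of $y$. So the contribution of $e$ to the left side is at least $w_e$ times

$$\Delta_e(z)\big(f'(R_e^+)-f'(R_e^-)\big)+\Delta_e(y)\big(\tilde f(R_e^+)-\tilde f(R_e^-)\big).$$

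Substituting $\Delta_e(z)=R_e^+M_e(y)-R_e^-m_e(y)$, this equals

$$M_e(y)B_f(R_e^+,R_e^-)+m_e(y)B_f(R_e^-,R_e^+),$$

and both terms are non-negative. □

### 3.3 Growth rate of the continuous diffusion

In a graph, $t\rho_t+t$ is the conditional expectation of the number of moves given the position of the walk, so it has Poisson tails. The next lemma shows that this consequence survives in hypergraphs.

**Lemma 3.3.** *For almost all $t>0$, $\ \mathbb E[y_t\exp(t\rho_t)]\le2e^t$.*

*Proof.* Let $G(t)$ be the left side. For $\tau>0$ put

$$n^\tau:=\frac t\tau\Big(\frac{y_{t+\tau}}{y_t}-1\Big),\qquad G_\tau(t):=\mathbb E[y_t\exp(n^\tau)].$$

Apply Lemma 3.2 with $z=y_{t+\tau}$, $y=y_t$ and $f(R)=\exp(t(R-1)/\tau)$. Writing $n_e^{\tau,\pm}:=t(R_e^\pm-1)/\tau$, we get

$$G_\tau'(t)\le\mathbb E\Big[\frac{y_{t+\tau}-y_t}{\tau}\exp(n^\tau)\Big]-\sum_ew_eM_e(y_t)\,B_{\exp}(n_e^{\tau,+},n_e^{\tau,-}). \tag{5}$$

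Since $y$ is Lipschitz and $y\ge1$, the right side is bounded on bounded time intervals, uniformly in $\tau$.

At almost every $t$, the functions $y_t$, $M_e(y_t)$ and $m_e(y_t)$ are all differentiable. If $u$ is a maximizer in $e$ at such a time, then the non-negative function $s\mapsto M_e(y_s)-y_s(u)$ vanishes at $t$, and so does its derivative. Hence, as $\tau\to0$, $n_e^{\tau,+}$ tends to a number $n_e^+$ that equals $t\rho_t(u)$ for *every* maximizer $u$. The same holds for $n_e^-$ and the minimizers.

By (1) and $M_e\ge\Delta_e$, the limit of the right side of (5) is therefore at most

$$\sum_ew_e\Delta_e\Big[\exp(n_e^-)-\exp(n_e^+)-B_{\exp}(n_e^+,n_e^-)\Big]
=\sum_ew_e\Delta_e\Big[(2+n_e^+-n_e^-)\exp(n_e^-)-2\exp(n_e^+)\Big].$$

Since $2+s\le3\exp(s)$ for all real $s$, this is at most $\sum_ew_eM_e\exp(n_e^+)\le G(t)$.

Now integrate (5), using $G_\tau(0)=2$, and let $\tau\to0$. Dominated convergence gives $G(t)\le2+\int_0^tG$ for almost all $t$. Gronwall's inequality concludes the proof. □

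Put $\theta_t:=y_t\exp(t(\rho_t-3))$. Lemma 3.3 gives

$$\int_0^\infty\mathbb E[\theta_t]\,dt\le1,\qquad\text{and clearly}\qquad y_t\exp(\rho_t-3)\le\theta_t\ \text{ if }t\ge1,\ \rho_t\ge3. \tag{6}$$

**Lemma 3.4.** $\displaystyle\int_0^\infty\mathbb E[y_t\rho_t^2]\,dt=O(r\Lambda)$.

*Proof.* Here $a$ and $\iota$ are computed from $y_t$. Since $\frac d{dt}\mathrm{Ent}(y_t)=-I(y_t)$, Fact 3.1 gives $\int_0^\infty\mathbb E[\iota]\,dt\le2r\Lambda$.

At a slow vertex, $y\rho^2\le8\iota$. At a fast vertex, $\rho>0$ and $y\le a/2\le\frac32\iota$. If $t\ge1$, then (6) gives

$$y\rho^2\le18y+2y(\rho-3)_+^2\le27\iota+2\theta .$$

These cases contribute $O(r\Lambda)$.

At a fast vertex with $t\le1$, (3) and (4) give $y\rho^2\le a(y_t)\rho\le3a(y_1)(\rho+1)$. The last expression is non-negative at all times, and $\int_0^1(\rho_t+1)\,dt\le\Lambda+1$. So this case contributes at most $6r(\Lambda+1)$. □

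### 3.4 Entropy of the discrete diffusion

The proof of Lemma 3.3 does not apply to a run, in which a vertex may receive nothing for many steps and then a large amount at once. We use summation by parts instead. Fix a number of steps $N$ and put $Z:=h\sum_{k<N}I(x_k)$, so that $h\sum_{k<N}\mathbb E[\iota_k]\le rZ$.

**Lemma 3.5.** *If the vectors $z_0,\dots,z_N$ have entries in $[0,A]$, then*

$$\sum_{k<N}\mathbb E[b_k(z_{k+1}-z_k)]\le Ar(2+9Z).$$

*Proof.* By (4), $a_{k+1}\ge(1-h)a_k$. Where $b_k>0$, (3) and Fact 3.1 then give

$$b_k-b_{k+1}\le(a_k-a_{k+1})+2hg_k\le3ha_k\le9h\iota_k .$$

The bound $b_k-b_{k+1}\le9h\iota_k$ also holds where $b_k=0$. Therefore

$$\sum_{k<N}b_k(z_{k+1}-z_k)=b_Nz_N-b_0z_0+\sum_{k<N}(b_k-b_{k+1})z_{k+1}\le A\Big(a_N+9h\sum_{k<N}\iota_k\Big).$$

Take expectations. □

**Lemma 3.6.** *If $rh\Lambda\le1/200$, then $Z\le3\Lambda$.*

*Proof.* Put $\ell_k:=\log x_{k+1}-\log x_k\ge-2h$. By convexity,

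$$\mathrm{Ent}(x_{k+1})-\mathrm{Ent}(x_k)\le h\,\mathbb E[g_k\log x_{k+1}]=-hI(x_k)+h\,\mathbb E[g_k\ell_k].$$

At a slow vertex, $g_k\ell_k\le2hg_k^2/x_k\le16h\iota_k$. At a fast vertex, $g_k\ell_k\le2b_k\ell_k$. In both cases,

$$g_k\ell_k\le16h\iota_k+2b_k(\ell_k+2h)\le28h\iota_k+2b_k\ell_k.$$

Sum over $k$ and apply Lemma 3.5 to $z_k=\log x_k$. This gives

$$Z\le2\Lambda+28rhZ+2rh\Lambda(2+9Z)\le2\Lambda+0.02+0.3Z,$$

and the claim follows because $\Lambda\ge\log2$. □

### 3.5 Proof of the stability result

*Proof of Theorem 1.* We may assume $rh\Lambda\le1/200$, since otherwise the bound is trivial. Take $f(R)=R^2/(1+R)$. Then

$$\Phi(x,y)=\frac{x^2}{x+y},\qquad\partial_1\Phi=2u-u^2,\qquad\text{where } u(x,y):=\frac x{x+y}\in[0,1].$$

Let $F_k:=\mathbb E[\Phi(x_k,y_{kh})]$, so that $F_0=1$. The identity $(x-y)^2/(x+y)=4\Phi-3x+y$ and the Cauchy–Schwarz inequality give

$$\|p_{Nh}-q_{Nh}\|_{TV}\le2\sqrt{F_N-F_0}. \tag{7}$$

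*One step.* Write $y':=y_{(k+1)h}$, and let $\int_k$ denote integration over $[kh,(k+1)h]$. We first move $y$ and use Lemma 3.2. We then move $x$ and use convexity:

$$\mathbb E[\Phi(x_k,y')]-F_k\le-\int_k\mathbb E[g_k\,\partial_1\Phi(x_k,y_t)]\,dt,$$

$$F_{k+1}-\mathbb E[\Phi(x_k,y')]\le h\,\mathbb E[g_k\,\partial_1\Phi(x_{k+1},y')].$$

Define

$$\gamma_k:=u(x_{k+1},y')-u(x_k,y'),\qquad\lambda_t:=\frac{x_ky_t}{(x_k+y_t)^2},\qquad\omega_k:=\int_k\lambda_t|\rho_t|\,dt .$$

Thus $\omega_k$ is the total variation of $t\mapsto u(x_k,y_t)$ during the step. Since $2u-u^2$ is 2-Lipschitz on $[0,1]$, adding the two inequalities gives

$$F_{k+1}-F_k\le2h\,\mathbb E\big[|g_k|(|\gamma_k|+\omega_k)\big]. \tag{8}$$

By (7), it suffices to show that the expectations in (8) sum to $O(r\Lambda)$.

Directly from the definitions, $\gamma_k$ has the sign of $g_k$, and

$$|\gamma_k|\le h|g_k|/x_k,\qquad\gamma_k\ge-h,\qquad\lambda_t\le\min(1,y_t/x_k)\le\sqrt{y_t/x_k}.$$

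*Slow vertices.* Here

$$|g_k|(|\gamma_k|+\omega_k)\le\frac{hg_k^2}{x_k}+\frac12\int_k\Big(\frac{g_k^2}{x_k}+y_t\rho_t^2\Big)dt\le12h\iota_k+\frac12\int_ky_t\rho_t^2\,dt .$$

By Lemmas 3.4 and 3.6, the total is $O(r\Lambda)$.

*Fast vertices.* Here the term is at most $2b_k(\gamma_k+h+\omega_k)$. This expression is non-negative at every vertex, so we may sum it over all of them. With $u_k:=u(x_k,y_{kh})$ we have $\gamma_k\le u_{k+1}-u_k+\omega_k$. Hence the expression is at most

$$2b_k(u_{k+1}-u_k)+6h\iota_k+4b_k\omega_k .$$

The first two terms contribute $O(r\Lambda)$, by Lemmas 3.5 and 3.6. It remains to bound $\sum_k\mathbb E[b_k\omega_k]$. Let $k_0:=\lceil1/h\rceil$.

For $k<k_0$, (4) gives $b_k\le a_k\le8a_{k_0}$, and

$$\sum_{k<k_0}\omega_k\le\int_0^{k_0h}(\rho_t+2)\,dt\le\Lambda+3.$$

These steps contribute at most $16r(\Lambda+3)$.

For $k\ge k_0$, consider a vertex with $b_k>0$. When $\rho_t>3$, we use Young's inequality $\alpha s\le y\exp(s)+\alpha\log(\alpha/y)$ with $\alpha=b_k\lambda_t$, $s=\rho_t-3$ and $y=y_t$. Since $\alpha\le a_k$ and $\alpha/y_t\le a_k/x_k$, Fact 3.1 and (6) give

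$$b_k\lambda_t|\rho_t|\le3b_k+\theta_t+a_k\log(a_k/x_k)\le11\iota_k+\theta_t .$$

The same bound is immediate when $-1\le\rho_t\le3$. These steps contribute at most $11rZ+1=O(r\Lambda)$. □

## 4 Discussion of stability result

### 4.1 Must the step shrink with the size of the hypergraph?

For graphs the error does not depend on the size at all, so one may suspect that $\Lambda$ is an artifact of the proof. We show that it is needed, with the same exponent, already at rank 3.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<h\le\frac12$ and $n\ge h^{-C}$. There are a connected unweighted hypergraph of rank 3 with at most $n$ vertices, a starting vertex, a time $T\le C\log n$, and two numberings whose runs $p,p'$ with step $h$ satisfy*

$$\|p_T-p'_T\|_{TV}\ge c\min\{1,\sqrt{h\log n}\}.$$

*Moreover, there are disjoint sets $S,S'$, each with cut weight at most $n^{-c}$ times its volume, such that*

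$$p_T(S)\ge1-\frac C{\sqrt{h\log n}},\qquad p'_T(S')\ge1-\frac C{\sqrt{h\log n}} .$$

At least one of the two runs is then at distance $\frac12\|p_T-p'_T\|_{TV}$ or more from the continuous diffusion. Theorems 1 and 2 together locate the threshold.

**Corollary 3.** *Fix $r\ge3$ and let $h=h(n)$. Consider the largest total variation distance, at any common time, between the runs of two numberings from the same vertex, over unweighted hypergraphs of rank at most $r$ with at most $n$ vertices. This distance tends to 0 if and only if $h\log n\to0$. It tends to 1 if $h\log n\to\infty$.*

The example is a triangular grid, down which the probability flows. Along each row the density decreases to the right, with a relative slope that is a small multiple of $h$. Under one numbering, every hyperedge follows this slope and always feeds its right child. Under the other, every step overshoots by more than the slope, so the two children are fed in turns.

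After $J$ rows the two runs are about $J$ columns apart. The probability can be concentrated on about $\sqrt{J/h}$ columns without disturbing the slope. The ratio of these two lengths is $\sqrt{hJ}$, and we can afford $J$ of order $\log n$.

#### 4.1.1 An example of a hypergraph with two distant runs

We first use integer weights, and remove them in Section 4.1.4. The notation is independent of Section 3.

Let $R:=120$. Let $\kappa$ be a sufficiently small absolute constant with $1/\kappa$ an integer, and let $K$ be sufficiently large in terms of $\kappa$. Let $N$ be an integer such that $T:=Nh\ge K\log(1/h)$. Put

$$\varepsilon:=\frac{\kappa^2h}T,\qquad\gamma:=\varepsilon e^{-3T},\qquad J:=20\lfloor\kappa^2T\rfloor,\qquad L:=7N,$$

and, for $|i|\le L$,

$$w_i:=\Big\lceil\frac{1+L^2}{\varepsilon(1+\varepsilon i^2)}\Big\rceil,\qquad W_i:=\big\lceil\gamma^{-1}e^{\kappa h(i+L)}w_i\big\rceil,\qquad\bar w:=\sum_iw_i .$$

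The vertices are three *source* vertices $s_0,s_1,s$, the *grid* vertices $(j,i)$ in rows $1\le j\le J$ and columns $|i|\le L$, and the *sinks* $z_i,z_i'$ for $|i|\le L$. The hyperedges are as follows, with any vertex of column $L+1$ omitted.

| Hyperedge | Weight |
|---|---|
| $\{s_0,s_1\}$ | $1$ |
| $\{s_1,s\}$ | $A:=\bar w/\kappa$ |
| $e(0,i):=\{s,(1,i),(1,i+1)\}$ | $w_i$ |
| $e(j,i):=\{(j,i),(j+1,i),(j+1,i+1)\}$ for $1\le j<J$ | $R^jW_i$ |
| $\{(J,i),z_i\}$ | $R^JW_i$ |
| $\{z_i,z_i'\}$ | $\lceil1/\gamma\rceil R^JW_i$ |

We call $e(j,i)$ a *triangle*. Its first vertex is the *parent* and the others are its *children*.

Rounding changes each of $w_i,W_i$ by a factor at most $1+\varepsilon$. The first two derivatives of $\log(1+\varepsilon x^2)$ are bounded in absolute value by $\sqrt\varepsilon$ and $2\varepsilon$. Hence consecutive values of $w_i$, and of $W_i$, are within a factor 2, and

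$$\frac{w_i}{W_i}=\gamma\, e^{-\kappa h(i+L)+O(\varepsilon)},\qquad\frac{W_{i-1}W_{i+1}}{W_i^2}=e^{O(\varepsilon)}. \tag{9}$$

Until Section 4.1.3, implied constants do not depend on $\kappa$ or $K$.

The run starts from $\chi_{s_0}$. Write $x_k:=D^{-1}p_{kh}$ and $\sigma_k:=x_k(s)$. As for every run, $x_{k+1}\ge(1-h)x_k\ge x_k/2$.

**Lemma 4.1.** *For every numbering and all $k\le N$:*

1. *$\sigma_{k+1}\ge(1-\kappa h)\sigma_k$;*
2. *$x_k(v)\le\varepsilon\sigma_k$ for every $v$ outside the source, and $x_k(z_i)\le\varepsilon x_k(J,i)$;*
3. *the probability $\mu_k$ on the source is at most $2e^{-\kappa kh/9}$.*

*Proof.* We show by induction that $x_k(s_0)\ge x_k(s_1)\ge\sigma_k$ and that the first bound in 2 holds. Suppose this is true at step $k$. Then $s$ gains nothing through the triangles, and loses at most $h\bar w\sigma_k$ through them. Since $d(s)\ge\bar w/\kappa$, this proves 1. Each of the two differences along $s_0,s_1,s$ keeps at least a fraction $1-2h\ge0$ of its value.

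Outside the source, each new density is a convex combination of old ones, in which $s$ has coefficient at most $h\gamma$. So the largest density there grows by at most $h\gamma\sigma_k$. At step $k+1\le N$ it is at most

$$h\gamma\sum_{l\le k}\sigma_l\le\gamma Te^{2T}\sigma_{k+1}\le\varepsilon\sigma_{k+1}.$$

This closes the induction. The same computation for $\max\{x_k(z_i),x_k(z_i')\}$, with $x_k(J,i)$ in place of $\sigma_k$, proves the second bound in 2.

For 3, let $G:=8/\kappa$ and $U_k:=(G+3)p_{kh}(s_0)+(G+2)p_{kh}(s_1)+Gp_{kh}(s)$. By 2, the triangles remove at least $h\bar w\sigma_k/2$ from $s$. Hence

$$U_k-U_{k+1}\ge h\big[x_k(s_0)+(2A-1)x_k(s_1)+2A\sigma_k\big]\ge h\mu_k\ge\frac{\kappa h}9U_k .$$

The claim follows from $U_0=G+3$ and $\mu_k\le U_k/G$. □

#### 4.1.2 The two numberings

Both numberings list the source, then the rows in order, then the sinks. For each numbering we also name a *designated child* of $e(j,i)$ at step $k$.

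- The *drifting* numbering orders each row by increasing column. The designated child is $(j+1,i+1)$.
- The *alternating* numbering lists, in each row, the odd columns before the even ones. The designated child is the child $(j+1,c)$ with $c+j+k$ even.

To stay clear of the sides of the grid, put $L_k:=L-4(k+1)$.

**Lemma 4.2.** *For both numberings, all $k\le N$ and every triangle $e(j,i)$ with $|i|\le L_k$:*

1. *at step $k$, each child has at most half the density of the parent;*
2. *if the parent has positive density, the triangle is collapsed on the parent and the designated child.*

*Proof.* For $k\le2$ the grid carries no probability. The only parent with positive density is $s$ at $k=2$, and both numberings resolve the tie as claimed. Suppose now that the lemma holds up to step $k$, where $2\le k<N$.

*The recursion.* For $l\le k$ and $v=(j,i)$ with $|i|\le L_l-1$, we have

$$x_{l+1}(v)=x_l(v)+\underbrace{\sum\alpha\,\big(x_l(u)-x_l(v)\big)}_{=:\ \mathrm{In}_l(v)}-\beta\,\big(x_l(v)-x_l(v^+)\big). \tag{10}$$

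The sum is over the triangles whose designated child is $v$, and $u$ is the parent of the triangle. The vertex $v^+$ is the designated child of $e(j,i)$, or $z_i$ if $j=J$. Each coefficient is $h$ times the weight of the corresponding hyperedge, divided by $d(v)$.

The degree is $R^jW_i+R^{j-1}(W_{i-1}+W_i)$ for $j\ge2$, and $RW_i+w_{i-1}+w_i$ for $j=1$. With (9), this gives three properties:

- $0.9h\le\beta\le h$.
- $\sum\alpha\le3h/R$, and $\sum\alpha\le\varepsilon h$ in row 1.
- A shift by $\eta=\pm1$ columns multiplies each coefficient by $e^{O(\varepsilon)}$, except for the coefficients $\alpha$ in row 1, which are multiplied by $e^{-\eta\kappa h+O(\varepsilon)}$.

*Comparing adjacent columns.* Let $\eta=\pm1$. Let $\tau=1$ for the alternating numbering, and $\tau\in\{0,1\}$ for the drifting one. The pattern of designated children is invariant under a shift by $\eta$ columns and $\tau$ steps. We claim that there are absolute constants $C_0,C_1$ such that

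$$x_{l+\tau}(j,i+\eta)\ge\Theta_{l,j}\,x_l(j,i),\qquad\Theta_{l,j}:=(1-\kappa h)^\tau e^{-\eta\kappa h-\varepsilon(C_0j+C_1lh)}, \tag{11}$$

whenever $l+\tau\le k+1$ and $|i|\le L_{l+\tau}+2$.

For $l=0$ the right side is zero. To pass from $l$ to $l+1$, write (10) as a convex combination, once for $v=(j,i)$ at step $l$ and once for $(j,i+\eta)$ at step $l+\tau$. Both are valid, because $|i|\le L_{l+1+\tau}+2=L_{l+\tau}-2$. We compare them term by term.

If $C_0$ is large enough, each shifted parent term is at least $\Theta_{l,j}$ times the unshifted one. For $j\ge2$ this follows from $\Theta_{l,j-1}=e^{C_0\varepsilon}\Theta_{l,j}$. For $j=1$ it follows from Lemma 4.1(1) and the third property above.

The coefficient of the vertex itself changes by $O(\varepsilon h)$. For $j<J$, the child term is at most $hx_l(v)$, and it loses a further factor $e^{-C_0\varepsilon-O(\varepsilon)}$. For $j=J$, the child term is at most $\varepsilon hx_l(v)$, and we discard it. Altogether,

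$$x_{l+1+\tau}(j,i+\eta)\ge\Theta_{l,j}\Big[x_{l+1}(v)-O\big((1+C_0)\varepsilon h\big)\,x_l(v)\Big].$$

Since $x_l(v)\le2x_{l+1}(v)$, this proves (11) when $C_1$ is large in terms of $C_0$.

Now $J\le T$ and $\varepsilon T=\kappa^2h$, so $\varepsilon(C_0j+C_1lh)\le\kappa h/2$ for small $\kappa$. In its range of validity, (11) therefore gives

$$x_{l+1}(j,i\pm1)\ge e^{-4\kappa h}x_l(j,i)\quad\text{for both numberings}, \tag{12}$$

$$x_l(j,i-1)\ge x_l(j,i)\quad\text{for the drifting numbering}. \tag{13}$$

*Statement 1 at step $k+1$.* Let $v$ be a grid vertex whose column has absolute value at most $L_{k+1}+1$. The outflow in (10) is at least $0.4h\,x_l(v)$, so

$$x_{k+1}(v)\le(1-0.4h)x_{k-1}(v)+\mathrm{In}_{k-1}(v)+\mathrm{In}_k(v).$$

Applying (12) twice gives $x_{k-1}(v)\le e^{8\kappa h}x_{k+1}(v)$. For small $\kappa$ we obtain

$$0.3h\,x_{k+1}(v)\le\mathrm{In}_{k-1}(v)+\mathrm{In}_k(v). \tag{14}$$

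In row 1, statement 1 follows from Lemma 4.1(2). In the other rows, let $P_l$ be the larger density of the two parents of $v$ at step $l$. Then $\mathrm{In}_l(v)\le3hP_l/R$ and $P_{k-1}\le2P_k$. So (14) gives $x_{k+1}(v)\le30P_k/R=P_k/4$. By (12) and $x_{k+1}\ge x_k/2$, both parents have density at least $P_k/2$ at step $k+1$, as required.

*Statement 2 at step $k+1$.* By statement 1, the parent is the unique maximizer. For the drifting numbering, (13) shows that the right child is a minimizer, and it has the larger index.

For the alternating numbering, the child $v$ designated at step $k+1$ received nothing at step $k$. Hence $x_{k+1}(v)\le(1-0.4h)x_k(v)$, while by (12) the other child has density at least $e^{-4\kappa h}x_k(v)$. So $v$ is the unique minimizer, unless both children have density zero.

In that case, let the triangle be $e(j,i)$. Its parent is at distance $j+2$ from $s_0$, so $k+1\ge j+2$. By the induction hypothesis, steps $2,3,\dots$ carry probability straight down the even columns. Thus the child in the even column would have positive density if $k+1\ge j+3$. Hence $k+1=j+2$. The designated child is then the one in the even column, and the tie is resolved in its favour. □

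#### 4.1.3 Where the probability ends

Let $p$ be the alternating run and $p'$ the drifting run. Let $S$ consist of the sinks $z_i,z_i'$ with $i\le0.95J$, and let $S'$ consist of the other sinks. Each of these sets has cut weight at most $\gamma$ times its volume. Put $\nu(i):=w_i/\bar w$. From now on, implied constants may depend on $\kappa$.

**Lemma 4.3.** *We have*

$$p_T(S)\ge\nu\big([-N,\tfrac J{20})\big)-O(\varepsilon),\qquad p'_T(S')\ge\nu\big((-\tfrac J{20},N]\big)-O(\varepsilon).$$

*Proof.* The first part of the argument applies to either run, and we write it for $p$.

We begin by bounding the probability left in the columns $|i|\le2N$ of the grid. By Lemma 4.2(1), $x_N(j,i)\le x_N(1,i)$, and we have $d(j,i)\le R^jd(1,i)$. By (14), $p_T(1,i)=O\big((w_{i-1}+w_i)\sigma_N\big)$. Since $\bar w\sigma_N\le\mu_N$, these columns hold probability

$$O(R^J\mu_N)=O(e^{-\kappa T/10})=O(\varepsilon). \tag{15}$$

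Here we used Lemma 4.1(3), the smallness of $\kappa$, and $T\ge K\log(1/h)$.

Next, add up the flows of steps $0,\dots,N-1$ and follow them with a random particle. The particle leaves $s$ through a given triangle, towards a given child, with probability equal to the corresponding total flow. At a grid vertex $v$ it stops or moves on, with probabilities proportional to $p_T(v)$ and to the total outflows of $v$.

We follow only particles that enter through $e(0,i)$ with $|i|\le N$. They remain in the columns $|i|\le2N$, where all flows go downwards. By induction on the rows, the probability of visiting $v$ is at most the total inflow of $v$. So the particle stops at $v$ with probability at most $p_T(v)$, and it reaches $z_i$ with probability at most $p_T(\{z_i,z_i'\})$. By (15), it stops in the grid with probability $O(\varepsilon)$.

By Lemma 4.1(2), the flow through $e(0,i)$ at step $k$ lies between $(1-\varepsilon)hw_i\sigma_k$ and $hw_i\sigma_k$. So the particle enters through $e(0,i)$ with probability at least $(1-\varepsilon)(1-\mu_N)\nu(i)$.

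In the drifting run, a particle that enters through $e(0,i)$ and does not stop reaches $z_{i+J}$. This proves the second bound.

In the alternating run, let $v$ be a vertex above the last row, and let $w$ be the weight of its triangle. At step $k$, it sends between $\frac12hwx_k(v)$ and $hwx_k(v)$, to its two children in turn. Since $x_{k+1}(v)\ge x_k(v)/2$, each flow to the right is at most four times the next flow straight down. A flow at the last step is at most $p_T(v)$. Hence the particle moves to the right from $v$ with probability at most $4/5$.

Its displacement is therefore stochastically dominated by $1+\mathrm{Binomial}(J,4/5)$. By Hoeffding's inequality, this exceeds $1+0.9J$ with probability at most $e^{-J/50}\le\varepsilon$. The first bound follows. □

We now estimate $\nu$. Since $L\sqrt\varepsilon\ge1$, we have $\nu(i)=\Theta\big(\sqrt\varepsilon/(1+\varepsilon i^2)\big)$. For integers $1\le m\le L$ it follows that

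$$\nu(|i|<m)=\Omega(\min\{1,m\sqrt\varepsilon\}),\qquad\nu(|i|\ge m)=O\big(1/(m\sqrt\varepsilon)\big).$$

Moreover $J\sqrt\varepsilon=\Theta(\sqrt{hT})$ and $N\sqrt\varepsilon=\Theta(\sqrt{T/h})$. Lemma 4.3 then gives

$$p_T(S),\ p'_T(S')\ \ge\ 1-O(1/\sqrt{hT}). \tag{16}$$

It also gives

$$\|p_T-p'_T\|_{TV}\ge p_T(S)+p'_T(S')-1\ge\nu(|i|<\tfrac J{20})-O(\sqrt{h/T})=\Omega(\min\{1,\sqrt{hT}\}). \tag{17}$$

The last step holds because $T\ge K\log2$ is large.

#### 4.1.4 Removing the weights

*Proof of Theorem 2.* The hypergraph above has $O(T^2/h)$ vertices, and its largest weight is $M=e^{O(T)}$. Replace every vertex $v\ne s_0$ by copies $(v,a)$ with $a\in\mathbb Z_M$, and join $s_0$ to every copy of $s_1$. Replace every other hyperedge $\{v_1,\dots,v_m\}$, of weight $w$, by the distinct hyperedges

$$\{(v_1,a),(v_2,a+b),\dots,(v_m,a+b)\},\qquad a\in\mathbb Z_M,\quad0\le b<w .$$

Every copy of $v_1,\dots,v_m$ lies in exactly $w$ of them. The new hypergraph is connected and unweighted, has rank 3, and has at most $e^{C_2T}$ vertices for an absolute constant $C_2$.

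Number the copies in the order of the original vertices. By induction on $k$, every copy of $v$ has density $x_k(v)/M$ at step $k$, and every copy of a hyperedge is collapsed as the original is. The same density formula holds for $s_0$, whose degree is now $M$. So (16), (17) and the ratios of cut weight to volume are unchanged.

Finally, take $N=\lfloor\log n/(C_2h)\rfloor$. If $n\ge h^{-C}$ with $C$ large, then $T\ge K\log(1/h)$ and $T=\Theta(\log n)$. In particular $\gamma\le n^{-c}$. □

### 4.2 Can the volume or the rank be dropped?

**Observation 4.4.** *For weighted hypergraphs, $\Lambda$ cannot be replaced in Theorem 1 by any power of $\log n$.*

To see this, use the weighted example with $T$ close to $K'/h$, for a large constant $K'\ge K$. It has $n=O(h^{-3})$ vertices. By (16), its two runs are at distance $1-O(1/\sqrt{K'})$. So with exponentially large weights, even a step of order $n^{-1/3}$ can leave the outcome to the numbering.

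**Observation 4.5.** *The factor $r$ in Theorem 1 cannot be replaced by a function that is $o(r/\log r)$.*

Take a single hyperedge with $r=2\lceil1/h\rceil+1$ vertices and start from one of them, so that $\Lambda=\log(r+1)$. At time $t=h\lceil1/h\rceil\ge1$, the continuous diffusion has spread probability

$$(1-1/r)\big(1-e^{-tr/(r-1)}\big)\ge\tfrac14$$

evenly over the other $r-1$ vertices. The run of a numbering has reached at most half of them. The distance between the two is therefore at least $\frac18$, while $h\Lambda=O(\log r/r)$.

## 5 Conclusion and further work

For unweighted hypergraphs of fixed rank, the effect of tie-breaking vanishes in the worst case exactly when the step is $o(1/\log n)$. More generally, a step $h=O(\eta^2/(r\Lambda))$ keeps every run within $\eta$ of the continuous diffusion at all times, and each step of the indexed process is one pass over the hyperedges. This bears on the leaking problem raised in [5, Section 6]. For such steps, any bound on the probability found outside a set at time $t$ passes between the discrete and the continuous process, up to an additive $\eta$. For constant steps, Theorem 2 rules out such a transfer.

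We have not determined the joint dependence on the rank and the volume. Theorem 2 matches Theorem 1 for fixed $r$, and Observation 4.5 shows that the factor $r$ is needed up to a logarithm, but we do not know whether the two effects multiply. It is also open whether some rule that shares the flow among tied vertices, such as the minimum-norm rule of [1], can follow the continuous diffusion with a step independent of $n$.
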